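\documentclass[10pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assump}{}
\renewcommand{\theassump}{(A\arabic{assump})}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tE}{\tilde{\mathbb{E}}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tF}{\tilde{\mathcal{F}}}
\newcommand{\tW}{\tilde{W}}
\newcommand{\tM}{\tilde{M}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\HH}{\mathcal{H}^2}
\newcommand{\Dist}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ha}{\hat{\alpha}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{Mean Field Games with Small Common Noise Beyond Conjugate Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

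\begin{document}

\begin{abstract}
We study mean field games with an additive common noise of small intensity $\eps$, a quadratic running cost, and a smooth terminal cost that is convex in the state. No monotonicity or potential structure is assumed. An equilibrium of the game without common noise may then have conjugate times, at which the linearized subgame is singular. A conjugate time excited by the noise rules out a first order expansion in $\eps$: exact equilibria, and approximate ones with Nash gap $O(\eps^{8/3})$, stay at distance at least $c\eps^{2/3}$. Our main result is that conjugate times can nevertheless be crossed. If the initial time is not conjugate and all conjugate times are simple folds, there are approximate equilibria whose gap is smaller than every power of $\eps$ and whose distance is at most $\eps^{2/3}$ times a power of $\log(1/\eps)$. In these equilibria the players use the common noise to toss public coins near each fold. Among uniformly convex costs with bounded interaction, the hypotheses hold generically for all equilibria at once. In such generic games, a vanishing common noise excludes no equilibrium at any algebraic order of the Nash gap.
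\end{abstract}

\maketitle

\section{Introduction}

A mean field game (MFG) describes the Nash equilibria of a continuum of identical players who interact through the distribution of their states. The theory goes back to Lasry and Lions \cite{LL} and to Huang, Malham\'e and Caines \cite{HMC}. We work with the linear-convex model
\begin{equation}\label{mfg}
\begin{cases}
\alpha^*\in\arg\min_{\alpha}\E\big[\int_0^T\frac12|\alpha_t|^2dt+g(X^\alpha_T,m_T)\big],\\
dX^\alpha_t=\alpha_tdt+\sigma dW_t+\eps d\tW_t,\quad X^\alpha_0=\xi_0,\\
m_t=\Law(X^{\alpha^*}_t|\tF_t),
\end{cases}
\end{equation}
where $g$ is convex in $x$, $W$ is the noise of one player, and $\tW$ is a noise shared by all players, with filtration $(\tF_t)$. Following \cite{ARY}, we call \eqref{mfg} the $\eps$-MFG.

The $0$-MFG reduces to two coupled partial differential equations, whereas the $\eps$-MFG has the random measure $m_t$ as a state variable. One would therefore like to know how well the $\eps$-MFG can be solved near a given solution $\ha^0$ of the $0$-MFG. Ahuja, Ren and Yang \cite{ARY} studied this question under a weak monotonicity condition on $g$. They obtained an expansion
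\begin{equation}\label{expansion}
\ha^\eps=\ha^0-\eps V+o(\eps),
\end{equation}
where $V$ solves a linear forward-backward stochastic differential equation (FBSDE) and is Gaussian in the common noise. They judged the resulting strategy by its Nash gap, the largest gain available to a deviating player, and bounded this gap by $C\eps^2$. Small noise expansions for monotone finite state games are given in \cite{LLS}. For the general monotone theory with common noise, see \cite{CDLL,CD}.

Less is known without monotonicity. Weak equilibria, which may depend on additional public randomness, exist in great generality \cite{CDL}. In some finite-dimensional models a common noise restores uniqueness \cite{FT} and, as it vanishes, selects particular solutions of the $0$-MFG \cite{DFT,CeDe,CeDi}. The analogous selection by $N$-player games is studied in \cite{DJS}. The linearized game is used in \cite{BC} to define stable solutions, and generic properties of first order games are studied in \cite{BN}.

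The obstacle to a perturbation theory is the presence of \emph{conjugate times}: times $t$ at which the linearized game on $[t,T]$ has a nonzero solution. A deterministic perturbation only requires that $t=0$ is not conjugate. A Brownian perturbation brings new information at every time, so it meets every conjugate time. This obstruction is familiar for linear FBSDEs \cite{Y} and in linear-quadratic games \cite{LST}.

The goal of this paper is to solve the $\eps$-MFG, to all algebraic orders of the gap, across conjugate times. We assume that $g$ is smooth and convex in $x$, and prove the following.
\begin{enumerate}
\item Suppose $\ha^0$ has a conjugate time that is excited by the noise. Then every strategy with gap at most $\gamma\le c\eps^2$ moves the terminal distribution by at least $c\min(\eps^{2/3},\eps^2/\sqrt\gamma)$ (Theorem \ref{lower}). In particular \eqref{expansion} fails. This can happen when the $0$-MFG has exactly one solution.
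\item Suppose the time $0$ is not conjugate and all conjugate times are simple folds. Then there are strategies with gap smaller than every power of $\eps$, within $\eps^{2/3}$ of $\ha^0$ up to a power of $\log(1/\eps)$ (Theorem \ref{main}). This is the main result. Together with (1), it determines the trade-off between gap and distance up to logarithms (Corollary \ref{tradeoff}).
\item In an open dense subset of the uniformly convex costs with bounded interaction, the hypothesis of (2) holds for every solution of the $0$-MFG, and every conjugate time is excited (Theorem \ref{generic}). Every solution is then a limit of strategies with gap at most $\exp(-\eps^{-c})$. Whatever selection the common noise performs in these games cannot be detected at any algebraic order of the gap.
\end{enumerate}
The strategies in (2) and (3) are approximate equilibria. They cannot in general be replaced by exact ones; see Section \ref{examples}.

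Our main tool is a martingale that carries the population across a fold. Near a conjugate time the critical mode stops responding to the noise. It follows instead a public random walk, stopped at its first downward step. While the walk runs, the noise is absorbed by small changes in the bias of the coins and in the point where the walk stops. Once it has stopped, the linearized problem is invertible again. The coins are read off $\tW$, so no extra randomness is needed.

Several ingredients come from elsewhere. Equilibria driven by a payoff-irrelevant public signal are the sunspot equilibria of \cite{CS}, and their link with local indeterminacy is classical \cite{Wo}. Discretizing the common noise before applying a fixed point theorem follows \cite{CDL}. The exponent $2/3$ is the usual scale of noise near a fold of a dynamical system \cite{BG}. We also use Lyapunov--Schmidt reduction and standard transversality and degree arguments. To our knowledge, the crossing construction is new.

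Section \ref{setting} sets up the game. Section \ref{asymptotic} defines conjugate times and gives the lower and upper bounds. Section \ref{selection} treats generic games and two examples. The longer proofs are in the appendices.

\section{Mean field game with common noise}\label{setting}

\subsection{Notation and assumptions}
Fix $T>0$, $\sigma\ge0$ and $d\ge1$. The probability space is a product $\Omega^0\times\tilde\Omega$, with partial expectations $\E^0$ and $\tE$. The first factor carries a square integrable $\R^d$-valued variable $\xi_0$ and an independent $d$-dimensional Brownian motion $W$, with augmented filtration $(\F^0_t)$. The second carries a $d$-dimensional Brownian motion $\tW$, with augmented filtration $(\tF_t)$. Let $(\F_t)$ be the product filtration and $\HH$ the Hilbert space of square integrable progressively measurable controls.

For $\alpha\in\HH$ and an $\tF_T$-measurable random measure $m$, put
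\begin{gather*}
X^{\eps,\alpha}_T=\xi_0+\int_0^T\alpha_tdt+\sigma W_T+\eps\tW_T,\qquad m^{\eps,\alpha}_T=\Law(X^{\eps,\alpha}_T|\tF_T),\\
\mathcal J^\eps(\alpha|m)=\E\Big[\int_0^T\tfrac12|\alpha_t|^2dt+g(X^{\eps,\alpha}_T,m)\Big].
\end{gather*}
The cost $g$ is defined on $\R^d\times\mathcal P_2(\R^d)$, where $\mathcal P_2(\R^d)$ has the Wasserstein distance $\W_2$. Adding a function of $m$ to $g$ does not change the game, so we may take $g(0,m)=0$. The following assumptions hold throughout.

\begin{assump}\label{convex} (Convexity) For each $m$, the function $g(\cdot,m)$ is convex and differentiable.
\end{assump}

\begin{assump}\label{smooth} (Regularity) All derivatives of $\partial_xg$ of orders one, two and three exist and are bounded and jointly continuous. Here each differentiation is $\partial_x$, or the Lions derivative $\partial_m$, or the derivative in a variable created by an earlier $\partial_m$.
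\end{assump}

We refer to \cite[Vol.~I, Ch.~5]{CD} for the Lions derivative.

\begin{definition}
The Nash gap of $\alpha\in\HH$ is
$$\Gamma_\eps(\alpha)=\mathcal J^\eps(\alpha|m^{\eps,\alpha}_T)-\inf_{\alpha'\in\HH}\mathcal J^\eps(\alpha'|m^{\eps,\alpha}_T).$$
For $\eps>0$, a solution of the $\eps$-MFG is a control with gap zero. A solution of the $0$-MFG is an $(\F^0_t)$-progressively measurable control with $\Gamma_0=0$.
\end{definition}

Fix a solution $\ha^0$ of the $0$-MFG, with terminal state $X^0_T$ and terminal law $m^0_T$. We measure the displacement of the population by
$$\Dist_\eps(\alpha)=\E\big[\W_2(m^{\eps,\alpha}_T,m^0_T)^2\big]^{1/2}.$$
Positive constants $c,C$ may change from line to line. They depend only on the data of the game and on $\ha^0$, and never on $\eps$.

\subsection{The Nash gap and the maximum principle}
Let $H=L^2(\Omega^0,\F^0_T;\R^d)$ and $H_\infty=L^\infty(\Omega^0,\F^0_T;\R^d)$, with norms $|\cdot|_2$ and $|\cdot|_\infty$. We write $\la\cdot,\cdot\ra$ for the inner product of $H$ and $(a\otimes b)v=\la b,v\ra a$. Vectors of $\R^d$ are identified with constants in $H$. The norm $\|\cdot\|_2$ is the $L^2$ norm over the whole probability space. Define
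$$\Pi_tv=\E^0[v|\F^0_t],\qquad \Lambda_tv=\int_t^T\Pi_sv\,ds.$$
On $H$, the family $\Pi_t$ is strongly continuous and $\Lambda_t$ is self-adjoint and nonnegative. The map $t\mapsto\Lambda_t$ is $1$-Lipschitz in operator norm on both $H$ and $H_\infty$.

For $z\in H$, set
$$G(z)=\partial_xg\big(X^0_T+z,\Law(X^0_T+z)\big)-\partial_xg(X^0_T,m^0_T)=Az+N(z).$$
The linear part is $A=D+K$, where
$$Dz=\partial^2_{xx}g(X^0_T,m^0_T)z,\qquad Kz=\hat\E\big[\partial_m\partial_xg(X^0_T,m^0_T)(\hat X^0_T)\hat z\big],$$
and hats denote an independent copy. By \ref{smooth} and Taylor's formula along segments, there is a bounded symmetric bilinear map $B$ on $H_\infty$ such that
\begin{gather}
|G(z)-G(z')|_p\le C|z-z'|_p\quad(p=2,\infty),\qquad \E^0|N(z)|\le C|z|_2^2,\label{T1}\\
|N(z)-N(z')|_\infty\le C(|z|_\infty+|z'|_\infty)|z-z'|_\infty,\qquad |N(z)-B(z,z)|_\infty\le C|z|_\infty^3.\label{T2}
\end{gather}
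For $\alpha\in\HH$ we regard $z^\alpha=X^{\eps,\alpha}_T-X^0_T$ as an $H$-valued random variable on $\tilde\Omega$.

\begin{lem}\label{gap}
Let $\nabla^\alpha_t=\alpha_t-\ha^0_t+\Pi_t\tE[G(z^\alpha)|\tF_t]$. Then
\begin{gather}
c\|\nabla^\alpha\|_{\HH}^2\le\Gamma_\eps(\alpha)\le\tfrac12\|\nabla^\alpha\|_{\HH}^2,\label{gapgrad}\\
\Dist_\eps(\alpha)\le\|z^\alpha\|_2\le C\big(\eps+\|\alpha-\ha^0\|_{\HH}\big)\le C'\big(\eps+\Dist_\eps(\alpha)+\Gamma_\eps(\alpha)^{1/2}\big).\label{distances}
\end{gather}
\end{lem}

\begin{proof}
The functional $\mathcal J^\eps(\cdot|m^{\eps,\alpha}_T)$ is $1$-strongly convex. Its gradient
$$\Psi(\alpha')_t=\alpha'_t+\E[\partial_xg(X^{\eps,\alpha'}_T,m^{\eps,\alpha}_T)|\F_t]$$
is Lipschitz. The same formula for $\eps=0$ gives $\ha^0_t=-\Pi_t\partial_xg(X^0_T,m^0_T)$. Hence $\Psi(\alpha)=\nabla^\alpha$, and \eqref{gapgrad} follows. The first two inequalities in \eqref{distances} are immediate. For the third, use $\|\alpha-\ha^0\|_{\HH}\le\|\Psi(\alpha)-\Psi(\ha^0)\|_{\HH}$ and $\|\Psi(\ha^0)\|_{\HH}\le C(\eps+\Dist_\eps(\alpha))$.
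\end{proof}

In particular $\Gamma_\eps(\ha^0)\le C\eps^2$. The gaps of interest are therefore those below $\eps^2$.

\section{Asymptotic analysis}\label{asymptotic}

\subsection{Conjugate times of the linear variational FBSDE}
The process $V$ in \eqref{expansion} is defined in \cite{ARY} by
\begin{equation}\label{var}
dU_s=-V_sds+d\tW_s,\quad dV_s=Q_sdW_s+\tilde Q_sd\tW_s,\quad U_0=0,\quad V_T=AU_T.
\end{equation}
Remove the common noise and start from $U_t=0$ at time $t$. The system then reads $M_tU_T=0$, where
$$M_t=I+\Lambda_tA.$$

\begin{lem}\label{fredholm}
Let $\bar D$ be a bounded $\F^0_T$-measurable symmetric nonnegative matrix. Then $I+\Lambda_t\bar D$ is invertible on $H$ and on $H_\infty$, with bounds depending only on $T$ and $|\bar D|_\infty$. The operator $M_t$ is Fredholm of index zero on both spaces. The kernels of $M_t$ and $M_t^*$ in $H$ are contained in $H_\infty$.
\end{lem}

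\begin{proof} See Appendix \ref{app_linear}. \end{proof}

\begin{definition}
A time $\tau\in[0,T]$ is \emph{conjugate} if $\ker M_\tau\ne\{0\}$. It is \emph{excited} if $\E^0\ell\ne0$ for some $\ell\in\ker M_\tau^*$. It is a \emph{simple fold} if $\ker M_\tau=\R r$ and $\ker M^*_\tau=\R\ell$, with
\begin{equation}\label{fold}
\la\ell,\Pi_\tau Ar\ra\ne0,\qquad\la\ell,\Lambda_\tau B(r,r)\ra\ne0.
\end{equation}
The solution $\ha^0$ is \emph{simple} if $0$ is not conjugate and every conjugate time is a simple fold.
\end{definition}

The first condition in \eqref{fold} says that $M_t$ becomes singular transversally. The second says that the nonlinear problem has curvature along the kernel. The conjugate times form a compact subset of $[0,T)$, and a simple solution has finitely many of them (Appendix \ref{app_linear}).

The weak monotonicity assumed in \cite{ARY} gives $\la Av,v\ra\ge0$. Pairing $M_tr=0$ with $Ar$ then yields $\Lambda_tAr=0$, so $r=0$. Thus that setting has no conjugate times. Their absence is enough to solve the $\eps$-MFG accurately at the scale $\eps$.

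\begin{prop}\label{regular}
If $\ha^0$ has no conjugate time, then for small $\eps$ there is $\alpha\in\HH$ with $\Gamma_\eps(\alpha)\le e^{-c/\eps^2}$ and $\|\alpha-\ha^0\|_{\HH}\le C\eps$.
\end{prop}

\begin{proof} See Appendix \ref{app_rest}. \end{proof}

\subsection{Failure of the first order expansion}

\begin{thm}\label{lower}
Assume \ref{convex}--\ref{smooth}, and suppose $\ha^0$ has an excited conjugate time. There is $c>0$ such that, for $0<\eps\le c$ and $0<\gamma\le c\eps^2$, every $\alpha\in\HH$ with $\Gamma_\eps(\alpha)\le\gamma$ satisfies
$$\Dist_\eps(\alpha)\ge c\min\big(\eps^{2/3},\,\eps^2/\sqrt\gamma\big).$$
In particular, every solution of the $\eps$-MFG has $\Dist_\eps\ge c\eps^{2/3}$.
\end{thm}

\begin{proof}
Let $M^*_\tau\ell=0$ with $\E^0\ell\ne0$. Put $z=z^\alpha$ and $p_t=\tE[G(z)|\tF_t]$. By the definition of $\nabla^\alpha$,
\begin{equation}\label{zeq}
z+\int_0^T\Pi_tp_tdt=\eps\tW_T+\int_0^T\nabla^\alpha_tdt.
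\end{equation}
For $0<\delta\le T-\tau$, let $\Delta=\tE[\,\cdot\,|\tF_{\tau+\delta}]-\tE[\,\cdot\,|\tF_\tau]$. Then
$$\Delta\int_0^T\Pi_tp_tdt=\Lambda_\tau\Delta G(z)+\int_\tau^{\tau+\delta}\Pi_t(p_t-p_{\tau+\delta})dt,$$
and the last integral has $L^2$ norm at most $C\delta\|z\|_2$. Since $M_\tau^*\ell=0$, we have
$$\la\ell,z+\Lambda_\tau G(z)\ra=\la\Lambda_\tau\ell,N(z)\ra.$$
By \eqref{T1} and the boundedness of $\ell$, this variable has $L^1$ norm at most $C\|z\|_2^2$.

Apply $\Delta$ to \eqref{zeq}, pair with $\ell$, and take $L^1$ norms. The noise contributes $\eps|\E^0\ell|\sqrt{2\delta/\pi}$. Using \eqref{gapgrad}, we get
\begin{equation}\label{key}
\eps\sqrt\delta\le C_1\big(\delta\|z\|_2+\|z\|_2^2+\sqrt\gamma\big).
\end{equation}
Choose $\delta=\max(\eps^{2/3},4C_1^2\gamma/\eps^2)$, which is small when $\eps$ and $\gamma/\eps^2$ are small. The last term in \eqref{key} is absorbed on the left. Since $\eps\sqrt\delta\ge\eps^2/\delta$, we obtain $\|z\|_2\ge c\eps/\sqrt\delta$ whichever of the other two terms is larger. For small $\delta$ this dominates $\eps+\sqrt\gamma$, and \eqref{distances} gives the claim.
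\end{proof}

\begin{remark}
The proof works for any filtration $(\tF_t)$ on $\tilde\Omega$ in which $\tW$ is a Brownian motion. Additional public randomness therefore cannot restore \eqref{expansion}.
\end{remark}

\subsection{Approximate Nash equilibria beyond conjugate times}
We now state the main result.

\begin{thm}\label{main}
Assume \ref{convex}--\ref{smooth}, and let $\ha^0$ be a simple solution with $n\ge1$ conjugate times. There are constants $k_0,c,C$ with the following property. For every $\eps>0$ and every integer $k$ with
$$k_0\le k\le\eps^{-1/(27n+6)},$$
there is $\alpha\in\HH$ such that
$$\Gamma_\eps(\alpha)\le\eps^{8/3}e^{-ck},\qquad|\alpha_t-\ha^0_t|\le Ck^{6n+2}\eps^{2/3}\quad dt\otimes d\mathbb P\text{-a.e.}$$
\end{thm}

\begin{proof} See Appendix \ref{app_main}. \end{proof}

With $k=\lceil\log^2(1/\eps)\rceil$, the gap is smaller than every power of $\eps$ and the distance exceeds $\eps^{2/3}$ by at most a logarithmic factor. With the largest admissible $k$, the gap is at most $\exp(-\eps^{-c})$ and the distance still tends to zero. We have not optimized the powers of $k$.

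Here is an outline of the construction. Near a fold $\tau$, the equilibrium condition reduces to an equation for a real martingale $y$, the amplitude of the critical mode:
$$\int\mu(t)\,dy_t+y_T^2=\text{constant}+\text{small forcing},\qquad\mu(t)\approx\tau-t.$$
Responding linearly to the forcing means dividing by $\mu(t)+2y_t$, which vanishes near $\tau$. To avoid this, let $S$ be a simple random walk started at $0$, and let $j$ be the index of its first downward step. Then $S_j=j-2$, and
\begin{equation}\label{walk}
-\sum_{l=1}^j(2l-1)(S_l-S_{l-1})+S_j^2=-(j-1)^2+(2j-1)+(j-2)^2=2.
\end{equation}
Let the $l$-th step take place when $\mu=-(2l-1)L$. By \eqref{walk}, the stopped walk $y=LS$ solves the unforced equation exactly. After it stops, $\mu+2y\le-3L$, so division is possible again. This solution is stable under a forcing of size $L^2$, provided the bias of the coins can be adjusted. The noise received during a time $L$ has size $\eps\sqrt L$, so $L$ can be taken slightly larger than $\eps^{2/3}$. We allow $k$ steps, and the walk fails to stop with exponentially small probability.

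Theorems \ref{lower} and \ref{main} give the price of accuracy over a wide range of gaps.

\begin{cor}\label{tradeoff}
Let $\ha^0$ be simple, with $n\ge1$ conjugate times of which at least one is excited. Put $\varrho=\min(\eps^{2/3},\eps^2/\sqrt\gamma)$. For small $\eps$ and $\exp(-\eps^{-c})\le\gamma\le c\eps^2$,
$$c\varrho\le\inf\{\Dist_\eps(\alpha):\Gamma_\eps(\alpha)\le\gamma\}\le C\varrho\Big(1+\log_+\frac{\eps^{8/3}}{\gamma}\Big)^{6n+2}.$$
\end{cor}

\begin{proof} See Appendix \ref{app_rest}. \end{proof}

\begin{remark}
The curvature condition in \eqref{fold} cannot be dropped from Theorem \ref{main}. Take $d=T=1$ and $g(x,m)=\frac12x^2-3x\int v\,m(dv)$. The only conjugate time is $1/2$. It is excited and satisfies the first condition in \eqref{fold}. Here $N=0$, so the term $\|z\|_2^2$ is absent from \eqref{key}, and $\Dist_\eps\ge c\eps^2/\sqrt\gamma$ for all $\gamma\le c\eps^2$. No family with gap $O(\eps^4)$ converges to $\ha^0$.
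\end{remark}

\section{Connection to equilibrium selection}\label{selection}

\subsection{Generic games}
Fix $T$, $\sigma$ and $\xi_0$. Let $\mathcal C$ be the set of costs satisfying \ref{convex}--\ref{smooth} that are uniformly convex and have bounded interaction:
$$\partial^2_{xx}g\ge c_gI\ \text{ for some }c_g>0,\qquad\sup_{x,m,m'}|\partial_xg(x,m)-\partial_xg(x,m')|<\infty.$$
We give $\mathcal C$ the topology of uniform convergence of $\partial_xg$ and of the derivatives in \ref{smooth}.

\begin{thm}\label{generic}
For $g$ in an open dense subset of $\mathcal C$, the $0$-MFG has a finite odd number $2\nu+1$ of solutions. All of them are simple, all their conjugate times are excited, and at least $\nu$ of them have a conjugate time. Consequently, for every solution $\ha^0$ of such a game:
\begin{enumerate}
\item there are controls $\alpha^\eps\to\ha^0$ in $\HH$ with $\Gamma_\eps(\alpha^\eps)\le\exp(-\eps^{-c})$ for small $\eps$;
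\item there are controls with $\Gamma_\eps=o(\eps^2)$ and $\Dist_\eps=O(\eps)$ if and only if $\ha^0$ has no conjugate time;
\item if $\ha^0$ has a conjugate time, the bounds of Corollary \ref{tradeoff} hold.
\end{enumerate}
\end{thm}

\begin{proof}
The first two sentences are proved in Appendix \ref{app_generic}. The rest follows from Proposition \ref{regular}, Theorems \ref{lower} and \ref{main}, and Corollary \ref{tradeoff}.
\end{proof}

\subsection{Two examples}\label{examples}
Let $T=1$ and
$$g(x,m)=\tfrac12|x|^2+x\cdot h(\bar m),\qquad\Phi(x)=2x+h(x),$$
where $\bar m$ is the mean of $m$ and $h\in C_c^\infty(\R^d;\R^d)$. Then $g\in\mathcal C$. Taking expectations in the optimality condition shows that solutions of the $0$-MFG correspond to the roots $\bar m$ of $\Phi(\bar m)=\E\xi_0$. The operator $M_t$ preserves the constants and the centered variables. It is invertible on the latter, and on constants it equals $I+(1-t)(\Phi'(\bar m)-I)$. Hence every conjugate time is excited.

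\emph{Uniqueness does not imply \eqref{expansion}.} Let $d=2$. Choose a diffeomorphism $\Phi$ of the above form with $\Phi(0)=0$ and $\Phi'(0)=\mathrm{diag}(-1,-2)$. Such a map is obtained from the flows of two cut-off linear vector fields, one of which rotates by $\pi$. After a small perturbation, $\partial^2_{11}\Phi_1(0)$ and $\partial^2_{22}\Phi_2(0)$ are nonzero. The $0$-MFG has exactly one solution for every initial law. When $\E\xi_0=0$, this solution is simple, with conjugate times $1/2$ and $2/3$. Theorems \ref{lower} and \ref{main} both apply.

\emph{Exact equilibria do select.} Let $d=1$ and $\E\xi_0=0$. Suppose $\Phi$ has three simple zeros, with $\Phi''\ne0$ at the middle one. There $\Phi'<0$, so the middle solution is simple and has one conjugate time. The $\eps$-MFG has a unique solution \cite{FT}. Its conditional mean is governed by a viscous Burgers equation, and the Hopf--Cole transform shows that $\bar m_T$ has density proportional to $\exp(-\eps^{-2}\int_0^x\Phi)$. The exact solutions therefore stay away from the middle solution. By Theorem \ref{main}, the middle solution is still a limit of strategies with gap at most $\exp(-\eps^{-c})$.

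\appendix

\section{The linearized operator}\label{app_linear}

\begin{proof}[Proof of Lemma \ref{fredholm}]
On $H$ the inverse of $I+\Lambda_t\bar D$ is
$$I-\Lambda_t\bar D^{1/2}\big(I+\bar D^{1/2}\Lambda_t\bar D^{1/2}\big)^{-1}\bar D^{1/2}.$$
Suppose $v+\Lambda_t\bar Dv=f\in H_\infty$. For $s\in[t,T]$ put
$$Y_s=\Pi_s\bar Dv,\qquad x_s=-\int_t^sY_{s'}ds',\qquad a_s^2=\Pi_s\int_s^T|Y_{s'}|^2ds'.$$
Then $v=f+x_T$. Since $\bar D\ge0$,
$$a_s^2=-\Pi_s[(x_T-x_s)\cdot\bar Dv]\le-\Pi_s[(x_T-x_s)\cdot\bar D(f+x_s)]\le C(|f|_\infty+|x_s|)\,a_s.$$
Hence $|Y_s|\le C(|f|_\infty+|x_s|+a_s)\le C(|f|_\infty+|x_s|)$. Gronwall's lemma gives $|v|_\infty\le C|f|_\infty$.

The integral kernel of $K$ is bounded and Lipschitz in $\hat X^0_T$. Approximating $\hat X^0_T$ in $L^2$ by finitely valued variables shows that $K:H\to H_\infty$ is compact. So $M_t=(I+\Lambda_tD)+\Lambda_tK$ is Fredholm of index zero on both spaces. Moreover, $M_tv\in H_\infty$ implies $v\in H_\infty$.

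Finally, let $M_t^*\ell=0$ and $w=\Lambda_t\ell$. Then
\begin{equation}\label{adjoint}
\ell=-A^*w,\qquad(I+\Lambda_tD)w=-\Lambda_tK^*w.
\end{equation}
Since $K^*$ also maps $H$ into $H_\infty$, both $w$ and $\ell$ are bounded.
\end{proof}

Now let $\tau$ be a simple fold. Rescale $r$ and $\ell$ so that
\begin{equation}\label{normal}
\la\ell,\Pi_\tau Ar\ra=1,\qquad\la\ell,\Lambda_\tau B(r,r)\ra=1.
\end{equation}
Put $u=\ell/|\ell|_2^2$, $\lambda=r/|r|_2^2$ and $\tM_t=M_t+u\otimes\lambda$. If $\tM_\tau v=0$, pairing with $\ell$ gives $\la\lambda,v\ra=0$, and then $v=0$. So $\tM_t$ is invertible on $H$ and $H_\infty$ for $t$ near $\tau$, and its inverse is Lipschitz in $t$. Define
$$r(t)=\tM_t^{-1}u,\qquad\ell(t)=(\tM_t^*)^{-1}\lambda,\qquad\mu(t)=1-\la\lambda,r(t)\ra.$$
The function $r(\cdot)$ is Lipschitz in $H_\infty$ and $\ell(\cdot)$ is Lipschitz in $H$. We have $r(\tau)=r$, $\ell(\tau)=\ell$, $\mu(\tau)=0$, and
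\begin{equation}\label{schur}
M_tr(t)=\mu(t)u,\qquad M_t\tM_t^{-1}f=f-\la\ell(t),f\ra u.
\end{equation}
The derivative $\mu'(t)=-\la\ell(t),\Pi_tAr(t)\ra$ is continuous and equals $-1$ at $\tau$. Thus $-2\le\mu'\le-\frac12$ near $\tau$. For $t\ne\tau$ near $\tau$, \eqref{schur} gives
$$M_t^{-1}=\tM_t^{-1}+\mu(t)^{-1}r(t)\otimes\ell(t).$$
Simple folds are therefore isolated, and a simple solution has finitely many conjugate times. If there is at least one, let $\mathrm d(t)$ be the distance from $t$ to the nearest. For nonconjugate $s,t\in[0,T]$ we obtain, in the operator norm of $H_\infty$,
\begin{equation}\label{resolvent}
\|M_t^{-1}\|\le\frac C{\mathrm d(t)},\qquad\|M_t^{-1}-M_s^{-1}\|\le\frac{C|t-s|}{\mathrm d(t)\,\mathrm d(s)}.
\end{equation}

\section{Proof of Theorem \ref{main}}\label{app_main}

Let $\tau_1<\dots<\tau_n$ be the conjugate times. The objects attached to $\tau_a$ in Appendix \ref{app_linear} carry the index $a$. Fix a small $\delta>0$ and $k\ge1$. The \emph{windows} are the disjoint intervals $J_a=(\tau_a-\delta,\tau_a+\delta]$. Set $R_t=\tM_{a,t}^{-1}$ for $t\in J_a$, and $R_t=M_t^{-1}$ outside the windows.

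\subsection{A finite tree}
We partition $(0,T]$ into left-open intervals $I$, called \emph{blocks}, each with a scale $s_I$. The windows are blocks of scale $\delta$. The rest is cut into intervals on which $2^j\delta\le\mathrm d(t)\le2^{j+1}\delta$ for some $j\ge0$, and these have scale $2^j\delta$. There are at most $3n$ blocks of each scale, and $|I|\le2s_I$. By \eqref{resolvent}, the supremum and the total variation of $R_t$ on $I$ are at most $C/s_I$.

Fix a finite set of \emph{coin times} in $(0,T]$. Take a grid $0=t_0<t_1<\dots<t_{\bar\imath}=T$ that contains the coin times and the endpoints of the blocks. Each step $i\ge1$ has an outcome. If $t_i$ is a coin time, the outcome is $+$ or $-$. Otherwise it is the increment $\tW_{t_i}-\tW_{t_{i-1}}$ rounded by an odd map with finitely many values, each taken with positive probability. The sequences of outcomes form a finite tree.

A \emph{rule} $q$ assigns a probability in $(0,1)$ to the outcome $-$ at each node that precedes a coin. The rounded increments keep their own laws, independently of the past. This defines a law on the leaves. Write $\E_i$ for conditional expectation given the first $i$ outcomes, and put
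$$\Delta_0=\E_0,\qquad\Delta_i=\E_i-\E_{i-1},\qquad\Delta^a=\sum_{t_i\in J_a}\Delta_i.$$
For a function $F$ on the leaves, with values in $\R$ or $H_\infty$, let $\|F\|$ be the maximum of its norm. For deterministic operators $O_i$ and any interval of indices, summation by parts gives
\begin{equation}\label{abel}
\Big\|\sum_iO_i\Delta_iF\Big\|\le\Big(2\max_i\|O_i\|+\sum_i\|O_{i+1}-O_i\|\Big)\|F\|.
\end{equation}

Every rule can be realized on $\tilde\Omega$. At a coin step, transform the first coordinate of $\tW_{t_i}-\tW_{t_{i-1}}$ into a uniform variable on $[0,1]$. Declare the outcome $-$ if this variable is below the probability assigned to the current node. In this realization $\tE[F|\tF_{t_i}]=\E_iF$.

Let $\beta_I$ be the sum of the rounded increments in $I$, projected onto the centered ball of radius $\sqrt k\,s_I^{3/4}\delta^{-1/4}$. Put $\beta=\sum_I\beta_I$. The $\beta_I$ are centered by symmetry. So, for every rule, $\Delta_0\beta=0$ and $\Delta_i\beta=\Delta_i\beta_I$ when $t_i\in I$. Applying \eqref{abel} on each block gives
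\begin{equation}\label{noise}
\Big\|\sum_iR_{t_i}\Delta_i\beta\Big\|\le C\sqrt{k/\delta},\qquad\Big\|\sum_{t_i\in J_a}\la\ell_a(t_i),\Delta_i\beta\ra\Big\|\le C\sqrt{k\delta}.
\end{equation}
Projecting the exact Gaussian increment over $I$ onto the same ball causes a mean square error of at most $Cs_I\exp(-ck\sqrt{s_I/\delta})$. The errors of different blocks are independent and centered. We may therefore choose the grid and the rounding so fine that
\begin{equation}\label{fine}
\|\tW_T-\beta\|_2^2\le C\delta e^{-ck},\qquad\max_i(t_i-t_{i-1})\le\eps^2\delta e^{-k}.
\end{equation}
No constant below depends on $k$, $\delta$, the grid or the rule.

\subsection{Reduction to scalar equations}

\begin{lem}\label{reduction}
There is a constant $C_0\ge1$ with the following property. Let $q$ be a rule, and let $y^1,\dots,y^n$ be real functions on the leaves with $y^a=\Delta^ay^a$. Suppose
\begin{equation}\label{rho}
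C_0\big(\max_a\|y^a\|+\eps\sqrt{k/\delta}\big)\le\rho\le\delta/C_0.
\end{equation}
Then there is a unique $H_\infty$-valued function $z$ on the leaves with $\|z\|\le\rho$ and
\begin{equation}\label{fixed}
z=\sum_{i\ge0}R_{t_i}f_i+\sum_a\sum_{t_i\in J_a}r_a(t_i)\Delta_iy^a,\qquad f_i=\eps\Delta_i\beta-\Lambda_{t_i}\Delta_iN(z).
\end{equation}
It depends continuously on $(q,y)$ and satisfies
\begin{equation}\label{zy}
\Big\|z-\sum_ay^ar_a\Big\|\le C\big(\delta\rho+\eps\sqrt{k/\delta}+\rho^2/\delta\big).
\end{equation}
Define the real residuals
$$e_a=\sum_{t_i\in J_a}\big(\mu_a(t_i)\Delta_iy^a-\la\ell_a(t_i),f_i\ra\big).$$
Then there is $\alpha\in\HH$ with
\begin{equation}\label{output}
|\alpha_t-\ha^0_t|\le C\rho,\qquad\Gamma_\eps(\alpha)\le C\Big(\sum_a\|e_a\|_2^2+\eps^2\delta e^{-ck}\Big).
\end{equation}
\end{lem}

\begin{proof}
Since $0$ is not conjugate, $R_0$ is bounded. By \eqref{abel} on each block, the operator $F\mapsto\sum_iR_{t_i}\Lambda_{t_i}\Delta_iF$ has norm at most $C/\delta$. Consider the right side of \eqref{fixed} on the ball $\|z\|\le\rho$. By \eqref{T2} and \eqref{noise}, it has norm at most
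$$C\big(\max_a\|y^a\|+\eps\sqrt{k/\delta}+\rho^2/\delta\big)$$
and Lipschitz constant at most $C\rho/\delta$. For large $C_0$ it is a contraction of the ball, uniformly in $(q,y)$. It is continuous in $(q,y)$ because the tree is finite. This gives existence, uniqueness and continuity. The supremum and the variation of $r_a(t)-r_a$ on $J_a$ are at most $C\delta$, and \eqref{zy} follows.

The terms of index $i$ in \eqref{fixed} add up to $\Delta_iz$. Apply $M_{t_i}$ to them, use \eqref{schur}, and sum over $i$. This gives
\begin{equation}\label{residual}
z+\sum_{i\ge0}\Lambda_{t_i}\Delta_iG(z)=\eps\beta+\sum_ae_au_a.
\end{equation}
Realize the rule on $\tilde\Omega$, and set
$$p_t=\tE[G(z)|\tF_t],\qquad\alpha_t=\ha^0_t-\Pi_tp_t.$$
Then $|\alpha_t-\ha^0_t|\le C\rho$. Let $\bar p_t=p_{t_i}$ on $[t_i,t_{i+1})$. Since $\Lambda_T=0$, the sum on the left of \eqref{residual} equals $\int_0^T\Pi_t\bar p_tdt$. Therefore
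$$z^\alpha-z=\eps(\tW_T-\beta)-\sum_ae_au_a-\int_0^T\Pi_t(p_t-\bar p_t)dt.$$
By orthogonality of martingale increments, the squared $L^2$ norm of the last integral is at most $C\rho^2\max_i(t_i-t_{i-1})$. Finally,
$$\nabla^\alpha_t=\Pi_t\tE[G(z^\alpha)-G(z)|\tF_t].$$
The bound on the gap now follows from \eqref{T1}, \eqref{gapgrad} and \eqref{fine}.
\end{proof}

It remains to choose $q$ and $y$ so that the residuals are exponentially small.

\subsection{The stopped walks}
Choose
$$L=k^{3n+2}\eps^{2/3},\qquad L_a=k^{3(a-1)}L\quad(1\le a\le n),\qquad\rho=k^{3n}L,\qquad\delta=k^{9n+1}L,$$
and set $L_0=0$. The upper bound on $k$ in the theorem is equivalent to $k^{15n+2}L\le1$. It follows that $\delta\le1/k$, $\rho/\delta\le1/k$, and
\begin{equation}\label{scales}
k^2L_{a-1}L_a\le\frac{L_a^2}k,\qquad\max\Big(\delta\rho^2,\ \frac{\rho^3}\delta,\ \eps\sqrt{k\delta}\Big)\le\frac{L^2}k.
\end{equation}
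The coin times in $J_a$ are $s_{a,1}<\dots<s_{a,k}$, defined by
$$\mu_a(s_{a,j})=-(2j-1)L_a.$$
They exist because $\mu_a(\tau_a+\delta)\le-\delta/2\le-2kL_a$. Let $j_a$ be the index of the first coin in $J_a$ that shows $-$, with $j_a=\infty$ if there is none. The node reached by that coin is called an \emph{exit node}.

Let $\mathcal Z$ be the set of tuples $\zeta=(\zeta^1,\dots,\zeta^n)$ of real functions on the leaves such that
\begin{itemize}
\item $\zeta^a$ depends only on the outcomes up to the end of $J_a$;
\item $\zeta^a=0$ on $\{j_a=\infty\}$, and $\|\zeta^a\|\le L_a/2$.
\end{itemize}
This is a compact convex subset of a finite-dimensional space. For $\zeta\in\mathcal Z$, define
$$y^a=(j_a-2)L_a+\zeta^a\ \text{ on }\{j_a\le k\},\qquad y^a=kL_a\ \text{ on }\{j_a=\infty\}.$$

We also associate a rule with $\zeta$. The coins of $J_a$ that follow the exit are fair. Consider a node just before the $j$-th coin of $J_a$, at which the earlier coins of $J_a$ all show $+$. Let $\bar\zeta$ be the conditional expectation of $\zeta^a$ at the exit node that follows it. This number involves only fair coins and rounded increments, so it is already defined. Give the outcome $-$ the probability
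\begin{equation}\label{rule}
q=\frac{L_a}{2L_a-\bar\zeta}\in\Big[\frac25,\frac23\Big].
\end{equation}
This choice gives
$$q\big((j-2)L_a+\bar\zeta\big)+(1-q)jL_a=(j-1)L_a.$$
By backward induction, as long as no exit has occurred in $J_a$, the value $\E_iy^a$ is $L_a$ times the number of coins of $J_a$ tossed so far. In particular $y^a=\Delta^ay^a$.

We have $\|y^a\|\le kL_a\le\rho/k^2$ and $\eps\sqrt{k/\delta}\le L$. Hence \eqref{rho} holds for large $k$, and Lemma \ref{reduction} provides $z$ as a continuous function of $\zeta$.

Fix an exit node of $J_a$, reached at step $i_*$ with $j_a=j$. On the subtree below it, put $\Delta'_{i_*}=\E_{i_*}$ and $\Delta'_i=\Delta_i$ for $i>i_*$. For $F$ determined by the end of $J_a$, define
$$P_aF=\sum_{i\ge i_*,\ t_i\in J_a}w_i\Delta'_iF,\qquad w_i=\mu_a(t_i)+2(j-2)L_a.$$
The numbers $w_i$ decrease from $w_{i_*}=-3L_a$. Thus $P_a^{-1}$ is given by the same formula with $1/w_i$ in place of $w_i$. If $i^*$ is the last step of the window, summation by parts gives
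$$P_a^{-1}F=w_{i^*}^{-1}F+\sum_{i_*\le i<i^*}(w_i^{-1}-w_{i+1}^{-1})\E_iF.$$
The coefficients all have the same sign and add up to $1/w_{i_*}$. Therefore
\begin{equation}\label{inverse}
\|P_a^{-1}F\|\le\frac{\|F\|}{3L_a}.
\end{equation}

On this subtree, $\Delta_iy^a$ equals $L_a$ at each of the first $j-1$ coins and vanishes at the other steps before $i_*$. It equals $-L_a+\Delta'_{i_*}\zeta^a$ at $i_*$, and $\Delta_i\zeta^a$ afterwards. Identity \eqref{walk} now gives the first line of
\begin{equation}\label{identity}
\sum_{t_i\in J_a}\mu_a(t_i)\Delta_iy^a+(y^a)^2=
\begin{cases}
2L_a^2+P_a\zeta^a+(\zeta^a)^2&\text{on }\{j_a\le k\},\\
0&\text{on }\{j_a=\infty\}.
\end{cases}
\end{equation}
The second line follows from $\sum_{j\le k}(2j-1)=k^2$.

\subsection{The fixed point}
Let $\kappa_{ab}=\la\ell_a,\Lambda_{\tau_a}B(r_b,r_b)\ra$, so that $\kappa_{aa}=1$ by \eqref{normal}. Let $v_a$ be the conditional expectation of $(y^a)^2$ at the start of $J_a$. Define
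$$F_a=\sum_{t_i\in J_a}\la\ell_a(t_i),f_i\ra+\sum_{b\ge a}\kappa_{ab}\Delta^a\big[(y^b)^2\big].$$
Then $F_a=\Delta^aF_a$, and
\begin{equation}\label{ea}
e_a=\sum_{t_i\in J_a}\mu_a(t_i)\Delta_iy^a+(y^a)^2-v_a-F_a+\sum_{b>a}\kappa_{ab}\Delta^av_b.
\end{equation}
We claim that, for large $k$,
\begin{equation}\label{Fbound}
\|F_a\|\le L_a^2\qquad\text{for every }\zeta\in\mathcal Z.
\end{equation}

To prove this, first freeze $\Lambda_{t_i}\ell_a(t_i)$ at $\tau_a$. By \eqref{abel}, \eqref{noise} and \eqref{T2},
$$\Big\|\sum_{t_i\in J_a}\la\ell_a(t_i),f_i\ra+\Delta^a\la\ell_a,\Lambda_{\tau_a}N(z)\ra\Big\|\le C\big(\eps\sqrt{k\delta}+\delta\rho^2\big).$$
Next, by \eqref{T2}, \eqref{zy} and $\rho\le\delta\le1$,
$$\Big\|N(z)-\sum_{b,b'}y^by^{b'}B(r_b,r_{b'})\Big\|\le C\big(\delta\rho^2+\eps\sqrt{k\delta}+\rho^3/\delta\big).$$
It remains to examine $\Delta^a(y^by^{b'})$ for $b\le b'$. There are four cases.
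\begin{itemize}
\item If $b'<a$, the product is known before $J_a$, and the term vanishes.
\item If $b'>a$ and $b<b'$, the product has conditional mean zero at the start of $J_{b'}$, and the term vanishes.
\item If $b=b'\ge a$, its contribution is cancelled by the second sum in $F_a$.
\item If $b<b'=a$, the term equals $y^by^a$, which is bounded by $k^2L_{a-1}L_a$.
\end{itemize}
By \eqref{scales} we obtain $\|F_a\|\le CL_a^2/k$, which proves \eqref{Fbound}.

Now map $\zeta\in\mathcal Z$ to the tuple whose $a$-th entry is
$$P_a^{-1}\big(F_a-(\zeta^a)^2\big)\ \text{ on }\{j_a\le k\},\qquad0\ \text{ on }\{j_a=\infty\}.$$
By \eqref{inverse} and \eqref{Fbound}, this entry has norm at most $\frac13(1+\frac14)L_a<L_a/2$. We have thus defined a continuous map of $\mathcal Z$ into itself. Let $\zeta$ be a fixed point, given by Brouwer's theorem, and put
$$S_a=\sum_{t_i\in J_a}\mu_a(t_i)\Delta_iy^a+(y^a)^2-2L_a^2-F_a.$$
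By \eqref{identity}, $S_a=0$ on $\{j_a\le k\}$ and $|S_a|\le3L_a^2$ on $\{j_a=\infty\}$. By \eqref{rule}, the latter event has conditional probability at most $(3/5)^k$ at the start of $J_a$.

The conditional mean of $S_a$ at the start of $J_a$ is $v_a-2L_a^2$, because $F_a$ and the martingale sum have conditional mean zero. Hence
$$\|v_a-2L_a^2\|\le3L_a^2(3/5)^k.$$
So the conditional variance of each walk is almost deterministic, and later windows barely affect earlier ones. Indeed, \eqref{ea} becomes
$$e_a=S_a-(v_a-2L_a^2)+\sum_{b>a}\kappa_{ab}\Delta^a(v_b-2L_b^2),$$
and therefore $\|e_a\|_2^2\le CL_n^4(3/5)^k$.

Since $L_n\le\rho$ and $\eps^2\delta\le\rho^4$, estimate \eqref{output} gives
$$|\alpha_t-\ha^0_t|\le C\rho,\qquad\Gamma_\eps(\alpha)\le C\rho^4e^{-ck},\qquad\rho=k^{6n+2}\eps^{2/3}.$$
Decreasing $c$ and increasing $k_0$ absorbs the constant and the power of $k$ in the gap. This proves Theorem \ref{main}. \qed

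\section{Proofs of Proposition \ref{regular} and Corollary \ref{tradeoff}}\label{app_rest}

\begin{proof}[Proof of Proposition \ref{regular}]
Use a tree with no coins and no windows, so that $R_t=M_t^{-1}$ is Lipschitz on $[0,T]$. Let $\beta$ be the sum of all rounded increments, projected onto the ball of radius $c_1/\eps$. For a fine enough tree, the mesh and $\|\tW_T-\beta\|_2^2$ are at most $Ce^{-c/\eps^2}$. If $c_1$ is small, \eqref{fixed} without its second sum is a contraction on a ball of radius $Cc_1$. The proof of Lemma \ref{reduction} then gives a control with gap at most $Ce^{-c/\eps^2}$, since there are no residuals.

By Jensen's inequality, \eqref{abel} also holds for the norm $\|F\|_*=(\tE|F|_\infty^2)^{1/2}$. Hence $\|z\|_*\le C\eps+Cc_1\|z\|_*$. For small $c_1$ this gives $\|\alpha-\ha^0\|_{\HH}\le C\|z\|_*\le C\eps$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{tradeoff}]
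The lower bound is Theorem \ref{lower}. For the upper bound, first apply Lemma \ref{reduction} with $k=1$, no coins, $y=0$, and
$$\delta=c_2\gamma/\eps^2,\qquad\rho=C_0\eps/\sqrt\delta.$$
Condition \eqref{rho} holds when $\gamma\ge C_2\eps^{8/3}$, for a constant $C_2$ depending on $c_2$. In that case $\rho^2\le\rho\delta/C_0=\eps\sqrt\delta$, so $\|e_a\|\le C\eps\sqrt\delta$. The gap is at most $C\eps^2\delta$, which is below $\gamma$ if $c_2$ is small. By \eqref{distances}, $\Dist_\eps\le C\eps^2/\sqrt\gamma$.

When $\gamma<C_2\eps^{8/3}$, apply Theorem \ref{main} with $k=\lceil k_0+C\log_+(\eps^{8/3}/\gamma)\rceil$. This value is admissible for small $\eps$ if $\gamma\ge\exp(-\eps^{-c})$ and $c<1/(27n+6)$.
\end{proof}

\section{Proof of Theorem \ref{generic}}\label{app_generic}

\subsection*{Step 1: compactness}
For $g\in\mathcal C$ and deterministic $m$, let $X^{g,m}$ be the optimal terminal state against $m$ when $\eps=0$. It is the unique solution of
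$$X=\xi_0+\sigma W_T-\Lambda_0\partial_xg(X,m).$$
Subtract two such equations and apply Lemma \ref{fredholm}, with $\bar D$ an averaged Hessian of $g$. This gives
$$|X^{g,m}-X^{g',m'}|_\infty\le C\sup_x|\partial_xg(x,m)-\partial_xg'(x,m')|.$$
Solutions of the $0$-MFG correspond to fixed points of $\mathcal T_g(X)=X^{g,\Law(X)}$ in the affine space $X^{g,\delta_0}+H_\infty$. This map is continuous and has bounded range. It is compact, because the laws of a bounded subset of the affine space are relatively compact in $\mathcal P_2(\R^d)$. Moreover $\mathcal T_{g'}\to\mathcal T_g$ uniformly as $g'\to g$. So the set of solutions is compact and upper semicontinuous in $g$.

\subsection*{Step 2: test functions}
Fix a solution. For $\phi\in C_c^\infty(\R^d)$ write $\phi'=\nabla\phi(X^0_T)$, and let $\mathcal V$ be the closure of these variables in $H$. By cutting off and mollifying, $\mathcal V$ contains $\nabla\psi(X^0_T)$ for every $C^1$ function $\psi$ with bounded gradient. In particular it contains the constants.

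The Lions derivative of a real function at $m$ lies in the $L^2(m)$-closure of the gradients of test functions \cite{GT}. Hence $K$ vanishes on $\mathcal V^\perp$. Also, $Kv$ is the limit as $s\to0$ of
$$s^{-1}\big[\partial_xg(X^0_T,\Law(X^0_T+sv))-\partial_xg(X^0_T,m^0_T)\big]\in\mathcal V,$$
so $K^*$ vanishes on $\mathcal V^\perp$ as well. The invertibility of $I+\Lambda_tD$ and \eqref{adjoint} now give
\begin{equation}\label{detect}
0\ne r\in\ker M_t\ \Rightarrow\ r\notin\mathcal V^\perp,\qquad0\ne\ell\in\ker M_t^*\ \Rightarrow\ \Lambda_t\ell\notin\mathcal V^\perp.
\end{equation}

\subsection*{Step 3: the initial time}
Consider $g_\theta=g+\sum_i\theta_i\phi_i(x)$ and the $C^1$ equation
$$X-\xi_0-\sigma W_T+\Lambda_0\partial_xg_\theta(X,\Law(X))=0.$$
At $\theta=0$, its derivative in $X$ is $M_0$ and its derivative in $\theta_i$ is $\Lambda_0\phi_i'$. By \eqref{detect} and Step 1, finitely many $\phi_i$ make the total derivative onto at every solution, for all small $\theta$. The solutions $(X,\theta)$ then form a $\sigma$-compact $C^1$ manifold whose dimension is that of $\theta$. Sard's theorem, applied to the projection onto $\theta$, gives arbitrarily small $\theta$ for which $M_0$ is invertible at every solution.

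For such a cost there are finitely many solutions. By Step 1 and the implicit function theorem, their number is locally constant in $g$ and each varies continuously in $H_\infty$.

\subsection*{Step 4: openness}
Along such a branch of solutions, $A$ and $B$ vary continuously in norm. Suppose the solution is simple. After a small change of $g$, conjugate times can occur only near the old ones, where they are the zeros of the function $\mu$ of Appendix \ref{app_linear}. This function changes little in $C^1$, and $r(\cdot)$ and $\ell(\cdot)$ change little. So each conjugate time continues to exactly one simple fold, which stays excited if it was excited. This proves openness. It also allows us to treat one solution and one condition at a time in the next step.

\subsection*{Step 5: density}
Fix a solution for which $0$ is not conjugate, and write $[\psi](m)=\int\psi\,d(m-m^0_T)$. The perturbations below vanish at $m=m^0_T$, so they preserve this solution.

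\emph{(a) Transversality.} Adding $\sum_{i,j}\theta_{ij}\phi_i(x)[\phi_j](m)$ to $g$ adds $\sum_{i,j}\theta_{ij}\phi_i'\otimes\phi_j'$ to $A$. Let $M^\theta_t$ be the new operator. At a conjugate time $\tau$, take orthonormal bases $(r_p)$ of $\ker M_\tau$ and $(\ell_p)$ of $\ker M^*_\tau$. Near $(\tau,0)$ define
$$\tM=M^\theta_t+\sum_p\ell_p\otimes r_p,\qquad\Sigma_{pq}(t,\theta)=\mathbf 1_{p=q}-\la r_p,\tM^{-1}\ell_q\ra.$$
The matrix $\Sigma$ is $C^1$, and $b\mapsto\tM^{-1}\sum_qb_q\ell_q$ maps $\ker\Sigma$ bijectively onto $\ker M^\theta_t$. At $(\tau,0)$,
$$\partial_{\theta_{ij}}\Sigma_{pq}=\la\Lambda_\tau\ell_p,\phi_i'\ra\la\phi_j',r_q\ra.$$
By \eqref{detect}, a finite family of $\phi_i$ makes $\partial_\theta\Sigma$ onto. The set of conjugate times is compact, so one finite family works on finitely many neighborhoods that cover it.

Matrices of corank $j$ form a manifold of codimension $j^2$. For $j\ge1$, its preimage under $\Sigma$ is a $C^1$ manifold whose dimension is at most that of $\theta$. Apply Sard's theorem to the projections of these preimages onto $\theta$. For almost every small $\theta$, the curve $\Sigma(\cdot,\theta)$ avoids corank two or more and meets corank one transversally. At such a crossing, pairing $\partial_t\Sigma$ with the two null vectors of $\Sigma$ gives $-\la\ell,\Pi_tAr\ra$ for the perturbed cost. So the kernels are one-dimensional, the first condition in \eqref{fold} holds, and there are finitely many conjugate times.

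\emph{(b) Curvature.} Adding $\theta\phi(x)[\psi](m)^2$ leaves $A$ unchanged. It changes $\la\ell,\Lambda_\tau B(r,r)\ra$ by
$$\theta\la\Lambda_\tau\ell,\phi'\ra\la\psi',r\ra^2.$$
By \eqref{detect}, the second condition in \eqref{fold} can be achieved with arbitrarily small $\theta$.

\emph{(c) Excitation.} Suppose $\E^0\ell=0$ at a simple fold $\tau$. Fix a nonzero constant $b\in\R^d$. Then $b=M_\tau v$ for some $v\in H$. We claim that no such $v$ lies in $\mathcal V^\perp$.

Otherwise $Kv=0$ and $\E^0v=0$. With $Y=Dv$ we would have $v+\Lambda_\tau Y=b$, and hence $b=(T-\tau)\E^0Y$. Pairing with $Y$ gives
$$\la v,Dv\ra+\la\Lambda_\tau Y,Y\ra=(T-\tau)|\E^0Y|^2\le\la\Lambda_\tau Y,Y\ra.$$
So $Y=0$ and $b=0$, a contradiction.

The claim applies to $v+sr$ for every $s\in\R$. There is therefore a test function $\psi$ with $\la\psi',r\ra=0$ and $\la\psi',v\ra\ne0$. Choose $\phi$ with $\la\Lambda_\tau\ell,\phi'\ra\ne0$, and add $\theta\phi(x)[\psi](m)$ to $g$. The vector $r$ stays in the kernel at time $\tau$. The new left null vector $\ell_\theta$ can be chosen to tend to $\ell$ as $\theta\to0$. For small $\theta\ne0$,
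$$\la\ell_\theta,b\ra=-\theta\la\ell_\theta,\Lambda_\tau\phi'\ra\la\psi',v\ra\ne0.$$
Thus $\tau$ becomes excited. This completes the proof of density.

\subsection*{Step 6: counting}
Since $\mathcal T_g$ is compact with bounded range, $I-\mathcal T_g$ has Leray--Schauder degree one on a large ball. At a solution, its derivative is the value at $t=0$ of
$$I+(I+\Lambda_tD)^{-1}\Lambda_tK=(I+\Lambda_tD)^{-1}M_t.$$
This derivative is invertible, so each solution has index $\pm1$. If $\nu$ solutions have index $-1$, then $\nu+1$ have index $+1$. When a solution has no conjugate time, the displayed family joins the derivative to the identity through invertible compact perturbations of the identity, so the index is $+1$. Each of the $\nu$ solutions of index $-1$ therefore has a conjugate time. \qed

\end{document}
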